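# On the Optimal Estimation of Sparse Block Models under Adversarial Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

The connectivity parameters of the sparse stochastic block model can be estimated consistently above the Kesten–Stigum threshold. However, the existing estimators are not known to reach the parametric rate, and a vanishing fraction of corrupted nodes breaks them. We determine the minimax error for the symmetric model with bounded average degree and any fixed number of communities. When an adversary rewires $\eta n$ of the $n$ nodes, the error at confidence $1-\delta$ has order $\sqrt{\log(2/\delta)/n}+\eta$. This rate is attained in polynomial time on every compact set of parameters above the threshold. To our knowledge, it is new even for $\eta=0$. The estimator can be made node differentially private at the optimal additional cost. Without computational constraints, we prove a dichotomy. The same rate holds wherever the Kullback–Leibler divergence from the Erdős–Rényi model is linear in $n$, and elsewhere every fixed $\eta>0$ makes estimation impossible.

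## 1 Introduction

The stochastic block model is the standard model for learning from networks. Each node has one of $q$ hidden labels. Two nodes are joined with probability $a/n$ if their labels agree, and with probability $b/n$ otherwise. We study how well the constants $(a,b)$ can be learned from one graph, a question that goes back to [1, 2]. Equivalently, we estimate the average degree $d=(a+(q-1)b)/q$ and the community strength $\mu=(a-b)/q$.

The difficult parameter is $\mu$. The limiting neighborhood of a typical node does not depend on it, so local statistics carry no signal in the limit. Nor can one recover the labels and then count edges, because at bounded degree every algorithm mislabels a constant fraction of the nodes.

Mossel, Neeman and Sly [2] showed for $q=2$ that cycle counts give a consistent estimator above the Kesten–Stigum (KS) threshold, that is, when $\mu^2>d$. They also showed that no consistent estimator exists below it. Non-backtracking eigenvalues are consistent above the threshold for every $q$ [3]. Their known error bound is $n^{-c}$, with an exponent that vanishes at the threshold [4]. The asymptotic normality theory for likelihood methods requires diverging degrees [5].

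Cycle counts and non-backtracking eigenvalues are also fragile, since a few small planted cliques change both. This has motivated algorithms that detect or recover communities despite adversarial edges [6, 7, 8] or nodes [9, 10]. Those results do not give rates for the parameters. Robust parameter estimation has been studied for Erdős–Rényi graphs [11, 12, 13], which have no hidden labels. Under node privacy, there are algorithms that recover labels [14] and algorithms that estimate block models [15, 16]. The error bounds of the latter do not vanish at bounded degree.

**Table 1.** Order of the error in estimating $\mu$ at bounded degree, above the KS threshold, with constant confidence. The last column is optimal and is attained in polynomial time.

| Setting | Best bound known to us | This paper |
|---|---|---|
| No contamination | $o(1)$ [2, 3], $n^{-c}$ [4] | $n^{-1/2}$ |
| $\eta n$ corrupted nodes | none | $n^{-1/2}+\eta$ |
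| $\varepsilon$-node privacy | does not vanish [15, 16] | $n^{-1/2}+1/(\varepsilon n)$ |

We settle all three settings of Table 1 with one estimator. Our contributions are the following.

- We reduce estimation to detection. Node-Lipschitz statistics that detect communities by a linear margin yield an estimator with the optimal rate.
- We construct such statistics by semidefinite programming at every point above the KS threshold.
- We give lower bounds that match in the number of nodes, the confidence, the contamination and the privacy parameter.
- We characterize, for every $q$, where robust estimation is possible with unlimited computation.

Section 2 sets up the problem. Section 3 contains the reduction, the efficient estimator and the lower bounds, and Section 4 contains the characterization. Complete proofs appear in Appendices A and B.

**Notations.** Graphs are simple, with node set $[n]$ and edge set $E(G)$. The adjacency, degree and all-ones matrices are $A$, $D$ and $J$. On $\mathbb R^2$, $\|\cdot\|$ is the maximum norm. "With high probability" means with probability tending to one as $n\to\infty$. In running times, drawing a uniform random number and applying an elementary function to it have unit cost.

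## 2 Preliminaries

### 2.1 Block model and contamination model

Fix a known integer $q\ge2$. The parameter space is the open convex set
$$\Omega=\{\theta=(d,\mu):\ a=d+(q-1)\mu>0,\ \ b=d-\mu>0\}.$$
Note that $|\mu|<d$ on $\Omega$. Draw independent uniform labels $\sigma_v\in[q]$. Given the labels, include each pair $uv$ independently with probability
$$p_{uv}=\frac{d+\mu R_{uv}}n,\qquad R_{uv}=q\,\mathbb I\{\sigma_u=\sigma_v\}-1 .$$
We write $P_\theta$ for the law of the graph, whose labels are not observed. Thus $P_{(d,0)}$ is the Erdős–Rényi law.

The *node distance* $\operatorname{dist}(G,G')$ is the smallest size of a node set that meets every pair on which $G$ and $G'$ differ.

**Definition 2.1 (Adversarial contamination).** A graph $\widetilde G$ is an *$\eta$-contaminated sample* from $P_\theta$ if $\operatorname{dist}(G,\widetilde G)\le\eta n$ for some $G\sim P_\theta$. The adversary that produces $\widetilde G$ may know $\theta$, $G$ and the labels.

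### 2.2 Minimax optimal estimators

An estimator is *$\varepsilon$-node-private* if the probability of every set of outputs changes by a factor of at most $e^\varepsilon$ between any two graphs at node distance one. Given a compact set $\Theta\subset\Omega$, we aim for the guarantee
$$\|\widehat\theta(\widetilde G)-\theta\|\le C\left(\sqrt{\frac{\log(2/\delta)}n}+\eta+\frac{\log(2/\delta)}{\varepsilon n}\right)\quad\text{with probability at least }1-\delta. \tag{1}$$

We say that (1) is *attained on $\Theta$* if there are constants $C,n_0$, depending only on $q$ and $\Theta$, with the following property. For every $n\ge n_0$ and $\varepsilon\in(0,1]$, a single $\varepsilon$-node-private estimator satisfies (1) for all $\theta\in\Theta$, $\eta\in[0,1]$, $\delta\in(0,1)$ and all adversaries.

Our estimators take values in a bounded set, so for $\varepsilon=1$ the first term of (1) absorbs the third. The non-private results are this special case.

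### 2.3 Lipschitz statistics

A statistic $T$ is *Lipschitz* if $|T(G)-T(G')|\le\operatorname{dist}(G,G')$ for all $G,G'$. We use two ways to build such statistics.

The first is a weighted form of the flow extension of Kasiviswanathan, Nissim, Raskhodnikova and Smith [17]. For nonnegative weights $w$ on all pairs of nodes and $\Delta>0$, the *capped sum* is
$$F_\Delta(G,w)=\max\Big\{\sum_{e\in E(G)}z_e:\ 0\le z_e\le w_e,\ \ \sum_{e\in E(G),\,e\ni v}z_e\le\Delta\ \text{ for all }v\Big\}.$$

The second is *resampling*. Fix $\theta_\circ=(d_\circ,0)$ and $\rho\in[0,1]$. The graph $N_\rho G$ is obtained by treating each pair independently. With probability $\rho$ the pair keeps its status in $G$, and otherwise it is redrawn as an edge with probability $d_\circ/n$. For fixed random choices, this map does not increase node distance. Moreover,
$$G\sim P_\theta\quad\Longrightarrow\quad N_\rho G\sim P_{\theta_\circ+\rho(\theta-\theta_\circ)} . \tag{2}$$

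## 3 Optimal estimation above the Kesten–Stigum threshold

All our upper bounds come from one general theorem. Its hypothesis concerns only pairs of parameters that stay a fixed distance apart.

**Definition 3.1.** A parameter $\theta$ is *separated* from $\theta'$ if there are $c>0$ and Lipschitz statistics $T=T_n$ such that $\mathbb E_\theta T-\mathbb E_{\theta'}T\ge cn$ for all large $n$.

A parameter $(d,\mu)$ with $\mu\ne0$ is *detectable* if it is separated from every $(d,\mu')\in\Omega$ with $\mu\mu'\le0$. It is *efficiently detectable* if the separating statistics can be computed to any fixed additive accuracy in deterministic polynomial time.

**Theorem 3.1.** *The bound (1) is attained on every compact set $\Theta$ of detectable parameters. If they are all efficiently detectable and $\Theta$ is a finite union of rectangles with rational corners, then (1) is attained in polynomial time.*

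*Sketch of proof.* Details are in Appendix A.1. A Lipschitz statistic fluctuates by $O(\sqrt n)$, and contamination moves it by at most $\eta n$. It therefore suffices to find Lipschitz statistics whose expectations have slope of order $n$ in $\theta$.

Suppose that $d$ is known and $\mu>0$, and let $h(\mu)=\mathbb E_{(d,\mu)}T/n$. Detectability gives $h(\mu)-h(0)\ge c$. This says nothing about the slope, since $h$ could be flat or oscillate near $\mu$. Now average $T(N_\rho G)$ with weight $\mathrm d\rho/\rho$ on $[\rho_0,1]$. Up to normalization, the result is a Lipschitz statistic with expectation
$$g(\mu)=\int_{\rho_0}^1h(\rho\mu)\,\frac{\mathrm d\rho}\rho,\qquad\text{so that}\qquad \mu g'(\mu)=h(\mu)-h(\rho_0\mu)\ge \frac c2$$
for a small constant $\rho_0$. The detection margin has become a slope. A capped edge count handles the unknown $d$, and we invert the expectations by simulation. ∎

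The first step of this sketch is the classical argument for the median: contamination shifts a level, and a slope bound converts the shift into an error. De Juan and Mazuelas [18, Theorems 3.1 and 5.1] use it for the median-of-means, and obtain an error linear in the contamination by assuming linear growth of a quantile function. In Theorem 3.1, the average over noise levels supplies the slope.

### 3.1 Polynomial time

**Theorem 3.2.** *Every $\theta\in\Omega$ with $\mu^2>d$ is efficiently detectable. Consequently, (1) is attained in polynomial time on every compact subset of $\{\theta\in\Omega:\mu^2>d\}$.*

*Sketch of proof.* Details are in Appendix A.2. Choose $t$ with $t\mu>1$ and $t^2d<1$, which is possible exactly above the threshold. Consider the Bethe Hessian [19]
$$H_t=I-tA+t^2(D-I)$$
and, for a constant $K$, the semidefinite program
$$V(G)=\max\Big\{-\langle H_t,X\rangle-\frac Kn\langle J,X\rangle:\ X\succeq0,\ X_{vv}\le1\text{ for all }v\Big\}. \tag{3}$$
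Under $P_\theta$, a martingale on the local tree gives a feasible point with value at least $cn$. Under the alternatives, $H_t$ has at most one negative eigenvalue. The same martingale shows that the penalty offsets it, so $V=o(n)$. Finally, replacing the sum over edges in (3) by a capped sum gives a Lipschitz statistic that is still a semidefinite program. ∎

The closest earlier uses of $H_t$ are by Fan and Montanari [20], who bound a semidefinite program on Erdős–Rényi graphs, and by Mohanty, Raghavendra and Wu [8], who use local test vectors for robust recovery. Our analysis of (3) relies on the same link with the non-backtracking spectrum.

The estimator needs neither $\eta$, nor $\delta$, nor the sign of $\mu$. For $q=2$, the impossibility result of [2] shows that the region in Theorem 3.2 cannot be extended below the critical curve.

### 3.2 Matching lower bounds

**Theorem 3.3.** *Let $\Theta\subset\Omega$ have nonempty interior, and fix one of the coordinates $d,\mu$. There is $c>0$ such that the following holds for all large $n$, all $\eta\in[0,1]$ and all $\delta\le1/8$. For every estimator, there are $\theta\in\Theta$ and an adversary for which the error in that coordinate is at least*
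$$c\min\Big\{1,\ \sqrt{\log(2/\delta)/n}+\eta\Big\}$$
*with probability at least $\delta$. For $\varepsilon$-node-private estimators, the same holds with $\log(2/\delta)/(\varepsilon n)$ added to the second argument of the minimum.*

*Proof.* This is proved in Appendix B.1. ∎

Every term of (1) is therefore necessary. The first term is necessary even when the labels are revealed. Above the threshold, hiding the labels thus costs only a constant factor, although a constant fraction of them cannot be recovered.

## 4 Optimal estimation without computational constraints

For larger $q$, communities can be statistically visible below the KS threshold. The relevant quantity is
$$\kappa(\theta)=\liminf_{n\to\infty}\frac1n\operatorname{KL}\big(P_\theta\,\|\,P_{(d,0)}\big).$$
For $\mu<0$, the region where it is positive was determined in [21]. The next two theorems show that this region is exactly where robust estimation is possible.

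**Theorem 4.1.** *Every $\theta\in\Omega$ with $\kappa(\theta)>0$ is detectable. Consequently, (1) is attained on every compact subset of $\{\theta\in\Omega:\kappa(\theta)>0\}$.*

*Proof.* This is proved in Appendix A.3. ∎

**Theorem 4.2.** *Let $\kappa(d,\mu)=0$, $\rho\in[0,1)$ and $\eta>0$. For infinitely many $n$, every estimator of the community strength has error at least $(1-\rho)|\mu|/2$, with probability at least $1/4$, on some $\eta$-contaminated sample from $P_{(d,\mu)}$ or $P_{(d,\rho\mu)}$.*

*Proof.* This is proved in Appendix B.2. ∎

The bound in Theorem 4.2 does not decrease with $\eta$. Hence the error due to contamination is linear in $\eta$ on compact subsets of $\{\kappa>0\}$, and it does not tend to zero with $\eta$ on $\{\kappa=0\}$.

## 5 Conclusion

At bounded degree, the parameters of the symmetric block model can be learned at the rate $n^{-1/2}+\eta+1/(\varepsilon n)$, and no faster. The rate is attained in polynomial time above the KS threshold. It is attained with unlimited computation wherever $\kappa>0$.

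Our constants depend on $\Theta$ and come from a compactness argument, so (1) is informative when $\eta$ is below a constant that depends on $\Theta$. We do not determine how the constants behave near the threshold. We also do not treat growing degrees or general connectivity matrices, for which resampling controls only one direction of the parameter space.

## References

[1] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*, 84, 2011.

[2] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

[3] C. Bordenave, M. Lelarge, and L. Massoulié. Nonbacktracking spectrum of random graphs: Community detection and nonregular Ramanujan graphs. *Annals of Probability*, 46, 2018.

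[4] L. Stephan and L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Mathematical Statistics and Learning*, 5, 2022.

[5] P. Bickel, D. Choi, X. Chang, and H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Annals of Statistics*, 41, 2013.

[6] J. Banks, S. Mohanty, and P. Raghavendra. Local statistics, semidefinite programming, and community detection. In *SODA*, 2021.

[7] J. Ding, T. d'Orsi, R. Nasser, and D. Steurer. Robust recovery for stochastic block models. In *FOCS*, 2021.

[8] S. Mohanty, P. Raghavendra, and D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. In *STOC*, 2024.

[9] A. Liu and A. Moitra. Minimax rates for robust community detection. In *FOCS*, 2022.

[10] J. Ding, T. d'Orsi, Y. Hua, and D. Steurer. Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. In *COLT*, 2023.

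[11] J. Acharya, A. Jain, G. Kamath, A. T. Suresh, and H. Zhang. Robust estimation for random graphs. In *COLT*, 2022.

[12] H. Chen, J. Ding, Y. Hua, and D. Steurer. Private edge density estimation for random graphs: Optimal, efficient and robust. arXiv:2405.16663, 2024.

[13] H. Chen, J. Ding, Y. Hua, and S. Tiegel. Improved robust estimation for Erdős–Rényi graphs: The sparse regime and optimal breakdown point. arXiv:2503.03923, 2025.

[14] O. Klopp and I. Zadik. Node-private community detection in stochastic block models. arXiv:2604.09078, 2026.

[15] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Revealing network structure, confidentially: Improved rates for node-private graphon estimation. In *FOCS*, 2018.

[16] H. Chen, J. Ding, T. d'Orsi, Y. Hua, C.-H. Liu, and D. Steurer. Private graphon estimation via sum-of-squares. In *STOC*, 2024.

[17] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

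[18] X. de Juan and S. Mazuelas. On the optimality of the median-of-means estimator under adversarial contamination. In *NeurIPS*, 2025.

[19] A. Saade, F. Krzakala, and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. In *NeurIPS*, 2014.

[20] Z. Fan and A. Montanari. How well do local algorithms solve semidefinite programs? In *STOC*, 2017.

[21] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Advances in Mathematics*, 333, 2018.

[22] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[23] H. Bass. The Ihara–Selberg zeta function of a tree lattice. *International Journal of Mathematics*, 3, 1992.

[24] R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.

[25] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

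## A Proofs for Upper Bounds

Throughout, $n$ is large enough for all the edge probabilities under consideration to be below $1/2$.

**Lemma A.1.** *Let $T$ be Lipschitz and $\theta,\theta'\in\Omega$.*

1. *The laws $P_\theta,P_{\theta'}$ have a coupling with $\mathbb E\operatorname{dist}(G,G')\le qn\|\theta-\theta'\|$. Hence $\theta\mapsto\mathbb E_\theta T/n$ is $q$-Lipschitz.*
2. *For all $s>0$, $P_\theta[|T-\mathbb E_\theta T|\ge s]\le2e^{-2s^2/n}$.*
3. *$\mathbb E_\theta|E(G)|=(n-1)d/2$ and $\mathbb E_\theta\sum_v\deg(v)^2\le n(d^2+d)$.*

*Proof.* Generate the graph from the labels and independent uniform variables $U_{uv}$, including $uv$ when $U_{uv}\le p_{uv}$.

For part 1, use the same variables for both parameters. Each pair differs with probability at most $q\|\theta-\theta'\|/n$, and the node distance is at most the number of differing pairs.

For part 2, the $n$ blocks $(\sigma_v,(U_{uv})_{u<v})$ are independent, and changing block $v$ affects only pairs that contain $v$. McDiarmid's inequality applies.

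Part 3 holds because each degree has law $\operatorname{Bin}(n-1,d/n)$. ∎

**Lemma A.2.** *For fixed weights $w_e\in[0,W]$, the statistic $F_\Delta(\cdot,w)/\Delta$ is Lipschitz, and*
$$0\le\sum_{e\in E(G)}w_e-F_\Delta(G,w)\le\frac{W^2}\Delta\sum_v\deg(v)^2 .$$

*Proof.* Suppose $G,G'$ differ only at $v$, and let $G_0$ be either graph with the edges at $v$ removed. Both capped sums lie in $[F_\Delta(G_0,w),F_\Delta(G_0,w)+\Delta]$, which gives the first claim.

For the second, set $z_e=w_e$ if both endpoints of $e$ have degree at most $\Delta/W$, and $z_e=0$ otherwise. This is feasible and loses at most $W\sum_v\deg(v)\,\mathbb I\{\deg(v)>\Delta/W\}$. ∎

### A.1 Proof of Theorem 3.1

Let $S_\Delta(G)=F_\Delta(G,\mathbf 1)$ be the capped edge count, which is the value of a linear program. The expectation of any statistic is a polynomial in $\theta$, so we may differentiate it.

**Lemma A.3.** *Suppose $\max(a,b)\le\bar a$ and $n\ge3$, and let $\Delta\ge8\bar a$ be an integer. Then $s(\theta)=\mathbb E_\theta S_\Delta/n$ satisfies $\partial_ds\ge1/4$ and $|\partial_\mu s|\le q\bar a/\Delta$.*

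*Proof.* The increment $S_\Delta(G+uv)-S_\Delta(G-uv)$ lies in $[0,1]$. It equals one when $u$ and $v$ both have degree at most $\Delta-1$ in $G-uv$. By Markov's inequality, its expectation $\pi_{uv}$ given the labels lies in $[1-2\bar a/\Delta,1]$.

Given the labels, $\pi_{uv}$ is the derivative of the expectation of $S_\Delta$ with respect to $p_{uv}$. Since $\mathbb ER_{uv}=0$,
$$\partial_ds=\frac1{n^2}\sum_{u<v}\mathbb E\pi_{uv}\ge\frac13\cdot\frac34,\qquad|\partial_\mu s|=\frac1{n^2}\Big|\sum_{u<v}\mathbb E[R_{uv}(\pi_{uv}-1)]\Big|\le\frac{q\bar a}\Delta .\qquad∎$$

**Lemma A.4.** *Let $\Theta$ be a compact set of detectable parameters. There are constants $m$ and $c_*>0$, and Lipschitz statistics $\Phi_1,\dots,\Phi_m$, such that for all large $n$,*
$$\max_{i\le m}|\mathbb E_\theta\Phi_i-\mathbb E_{\theta'}\Phi_i|\ge c_*n\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta. \tag{4}$$
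*Each $\Phi_i(G)$ has the form $\mathbb E\,T_i(N_\rho G)$, where the expectation is over the resampling and a random $\rho$ whose law does not depend on $n$. Each $T_i$ is either a statistic from Definition 3.1 or $S_\Delta/\Delta$ for some $\Delta$.*

*Proof.* Statistics of this form are averages of Lipschitz statistics, and hence Lipschitz. By compactness, it suffices to prove (4) in a neighborhood of each point of $\Theta\times\Theta$. The neighborhood, the statistics and the constant may depend on the point, but the neighborhood and the constant must not depend on $n$.

*Points on the diagonal.* Fix $\theta_0=(d_0,\mu_0)\in\Theta$ and resample toward $\theta_\circ=(d_0,0)$. Let $T$ separate $\theta_0$ from $\theta_\circ$ with margin $c$. The function $h(\theta)=\mathbb E_\theta T/n$ is $q$-Lipschitz, and $h(\theta_0)-h(\theta_\circ)\ge c$.

Choose $\rho_0\in(0,1)$ with $q\rho_0|\mu_0|\le c/4$, and put $\ell=\log(1/\rho_0)$. Let $\rho$ have density $1/(\ell\rho)$ on $[\rho_0,1]$, and set $\Phi(G)=\mathbb E\,T(N_\rho G)$. By (2),
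$$g(\theta):=\frac{\mathbb E_\theta\Phi}n=\frac1\ell\int_{\rho_0}^1h\big(\theta_\circ+\rho(\theta-\theta_\circ)\big)\frac{\mathrm d\rho}\rho .$$
Differentiating in $\theta$ cancels the factor $1/\rho$. Therefore
$$\langle\nabla g(\theta),\theta-\theta_\circ\rangle=\frac1\ell\int_{\rho_0}^1\frac{\mathrm d}{\mathrm d\rho}h\big(\theta_\circ+\rho(\theta-\theta_\circ)\big)\,\mathrm d\rho=\frac{h(\theta)-h\big(\theta_\circ+\rho_0(\theta-\theta_\circ)\big)}\ell . \tag{5}$$

Let $U=\{\theta:\|\theta-\theta_0\|<r\}$, where $r\le\min\{|\mu_0|,\,c/(8q),\,c/(4q\ell)\}$ is small enough that $U\subset\Omega$. On $U$, the last numerator in (5) is at least
$$c-qr-q\rho_0(|\mu_0|+r)\ge c/2 .$$
Since $|\partial_dg|\le q$, it follows that $\mu\,\partial_\mu g\ge c/(2\ell)-qr\ge c/(4\ell)$. On $U$, $\mu$ has the sign of $\mu_0$ and $|\mu|\le2|\mu_0|$. Thus $\partial_\mu g$ has constant sign there, and
$$|\partial_\mu g|\ge c_1:=\frac c{8\ell|\mu_0|}.$$
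In particular, $c_1\le q$.

Apply Lemma A.3 on $U$, with $\Delta$ so large that $|\partial_\mu s|\le c_1/(16q)$. For $\theta,\theta'\in U$, write $x=|d-d'|$ and $y=|\mu-\mu'|$. Then
$$|g(\theta)-g(\theta')|\ge c_1y-qx,\qquad|s(\theta)-s(\theta')|\ge\frac x4-\frac{c_1y}{16q}.$$
If $x\le c_1y/(2q)$, the first bound is at least $c_1\|\theta-\theta'\|/2$. Otherwise, the second is at least $x/8\ge c_1\|\theta-\theta'\|/(16q)$. Hence $\Phi$ and $S_\Delta/\Delta$ satisfy (4) on $U\times U$.

*Points off the diagonal.* Fix $\theta\ne\theta'$ in $\Theta$. It suffices to find a statistic whose expectations at these two points differ by at least a constant times $n$. By Lemma A.1, half of this gap persists in a neighborhood, and this gives (4) there because $\Theta$ is bounded. There are three cases.

- If $d\ne d'$, use $S_\Delta/\Delta$ with $\Delta$ large. Lemmas A.1 and A.2 give $|\mathbb E_\theta S_\Delta-(n-1)d/2|\le n(d^2+d)/\Delta$, and likewise at $\theta'$.
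- If $d=d'$ and $\mu\mu'<0$, use Definition 3.1.
- Otherwise $d=d'$, and after exchanging the points we have $\mu'=\beta\mu$ with $\beta\in(0,1)$. Let $T$ separate $\theta$ from $\theta_\circ=(d,0)$ with margin $c$, and define $h$ as before. Let $\rho$ be uniform on $\{1,\beta,\dots,\beta^{k-1}\}$, and set $\Phi(G)=\mathbb E\,T(N_\rho G)$. The difference of expectations telescopes:
$$\mathbb E_\theta\Phi-\mathbb E_{\theta'}\Phi=\frac nk\big(h(d,\mu)-h(d,\beta^k\mu)\big)\ge\frac nk\big(c-q\beta^k|\mu|\big).$$
A sufficiently large constant $k$ gives the gap. ∎

*Proof of Theorem 3.1.* Take the statistics of Lemma A.4. Subtracting the value on the empty graph, we may assume $|T_i|\le n$.

Let $\tau=1/(\varepsilon n)$. Choose a finite set $\Gamma\subset\Theta$ such that every point of $\Theta$ is within $\tau$ of $\Gamma$, and every ball of radius $j\tau$ with $j\ge1$ contains $O(j^2)$ points of $\Gamma$. A maximal $\tau$-separated set has these properties. For a finite union of rectangles, so does a union of grids. Note that $|\Gamma|=O(n^2)$. The estimator has three steps.

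1. Compute $\widehat\Phi_i(\widetilde G)$ by averaging $T_i(N_\rho\widetilde G)$ over $n^3$ independent draws of $\rho$ and the resampling. Evaluate each term to accuracy one.
2. For each $\vartheta\in\Gamma$, compute an estimate $\widehat e_i(\vartheta)$ of $\mathbb E_\vartheta\Phi_i$ in the same way, using a fresh graph from $P_\vartheta$ in each draw.
3. Let $Q(\vartheta)=\max_i|\widehat\Phi_i(\widetilde G)-\widehat e_i(\vartheta)|$. Output $\vartheta\in\Gamma$ with probability proportional to $e^{-\varepsilon Q(\vartheta)/6}$.

Under the additional hypotheses of the theorem, this takes polynomial time.

*Privacy.* Fix the randomness of steps 1 and 2, which is independent of the input. Rewiring one node changes $Q$ by at most three, including the evaluation errors. Each weight in step 3, and their sum, then changes by a factor of at most $e^{\varepsilon/2}$. This is the exponential mechanism [22], and it is $\varepsilon$-node-private. Averaging over the fixed randomness preserves privacy.

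*Accuracy.* If $\delta<e^{-n/4}$, then (1) holds for large $C$ because $\Theta$ is bounded. Assume $\delta\ge e^{-n/4}$, and let $G$ be the clean graph. By Hoeffding's inequality, each $\widehat\Phi_i(G)$ and each $\widehat e_i(\vartheta)$ is within two of its target, except with probability $2e^{-n/2}$. For large $n$, these failure probabilities sum to at most $\delta/3$.

By Lemma A.1, with probability at least $1-\delta/3$ every $\Phi_i(G)$ is within $\sqrt{(n/2)\log(6m/\delta)}$ of its mean. Also, $|\widehat\Phi_i(\widetilde G)-\widehat\Phi_i(G)|\le\eta n+2$ always. Put
$$\xi=\eta n+\sqrt{(n/2)\log(6m/\delta)}+6 .$$
On the two good events, (4) and Lemma A.1 give
$$c_*n\|\vartheta-\theta\|-\xi\le Q(\vartheta)\le qn\|\vartheta-\theta\|+\xi\qquad\text{for all }\vartheta\in\Gamma .$$
In particular, some point of $\Gamma$ has $Q\le q/\varepsilon+\xi$. For an integer $k\ge1$, the probability that step 3 returns a point at distance at least $k\tau$ from $\theta$ is therefore at most
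$$\sum_{j\ge k}O(j^2)\exp\Big(-\frac{c_*j-q-2\varepsilon\xi}6\Big)\le C_1\exp\Big(\frac{\varepsilon\xi}3-\frac{c_*k}{12}\Big).$$
This is at most $\delta/3$ for $k=\lceil C_2(\varepsilon\xi+\log(2/\delta))\rceil$. For this choice, $k\tau$ is bounded by the right-hand side of (1). ∎

### A.2 Proof of Theorem 3.2

The non-backtracking matrix $B$ is indexed by directed edges, with $B_{(u,v),(x,y)}=\mathbb I\{v=x,\ y\ne u\}$. We use three known results.

**(F1) Ihara–Bass formula [23].** For every finite graph and $|s|<1$,
$$\det(I-sB)=(1-s^2)^{|E(G)|-n}\det H_s .$$

**(F2) Non-backtracking spectrum [3, Theorems 3 and 4].** Fix $(d,\mu)\in\Omega$ with $d>1$, and fix $\zeta>0$. With high probability, all eigenvalues of $B$ have modulus at most $\sqrt d+\zeta$, apart from the following. One is within $\zeta$ of $d$ and, if $\mu^2>d$, another $q-1$ are within $\zeta$ of $\mu$. Eigenvalues are counted with algebraic multiplicity. We apply [3] conditionally on the labels, whose proportions are within $n^{-1/3}$ of $1/q$ with high probability.

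**(F3) Local convergence [24, Chapter 3].** Consider the Galton–Watson tree with root $o$ and $\operatorname{Poisson}(d)$ offspring. The root has a uniform label. Independently, each child of a node with label $i$ has label $j$ with probability
$$\frac\mu d\,\mathbb I\{i=j\}+\frac{1-\mu/d}q .$$
Let $\psi(v)$ be a bounded function of the labeled ball of a fixed radius around $v$. Then, under the block model, $n^{-1}\sum_v\psi(v)\to\mathbb E\psi(o)$ in probability.

By truncation and part 3 of Lemma A.1, (F3) extends to functions with $|\psi(v)|\le C(1+\deg v)$.

The next lemma provides test vectors both under $P_\theta$ and under the alternatives.

**Lemma A.5.** *Let $G\sim P_{(d,\mu)}$. Consider either*

- *(i) $f_v=1$ and $\nu=d$, or*
- *(ii) $f_v=\mathbb I\{\sigma_v=1\}-\mathbb I\{\sigma_v=2\}$ and $\nu=\mu$.*

*Suppose $|t|<1$, $t^2d<1$ and $t\nu>1$, and put $\gamma=(1-t^2)(t\nu-1)>0$. For every $\zeta>0$ there are a constant $\Lambda$ and a random vector $x\in[-\Lambda,\Lambda]^n$ such that, with high probability,*
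$$\|H_tx+\gamma f\|_1\le\zeta n\qquad\text{and}\qquad x^\top H_tx\le-\gamma n/q .$$
*In case (ii), also $n^{-1}\sum_vx_v\to0$ in probability.*

*Proof.* We first work on the tree. Let $Z_\ell(v)$ be the sum of $f_u$ over the nodes at distance $\ell$ from $v$, and let $M_\ell=Z_\ell-\nu Z_{\ell-1}$. For $L\ge2$, define
$$y=f+\sum_{\ell=1}^Lt^\ell M_\ell=(1-t\nu)\sum_{\ell=0}^{L-1}t^\ell Z_\ell+t^LZ_L . \tag{6}$$

Counting paths in a tree gives $AZ_0=Z_1$, $AZ_1=Z_2+DZ_0$, and $AZ_\ell=Z_{\ell+1}+(D-I)Z_{\ell-1}$ for $\ell\ge2$. With $Y_\ell=Z_\ell-tZ_{\ell+1}$, these identities become
$$\begin{aligned}
H_tZ_0&=Y_0+t^2(D-I)f,\\
H_tZ_1&=Y_1-t(D-I)Y_0-tf,\\
H_tZ_\ell&=Y_\ell-t(D-I)Y_{\ell-1}\qquad(\ell\ge2).
\end{aligned}$$
Since $\sum_{\ell<k}t^\ell Y_\ell=f-t^kZ_k$, we obtain
$$H_t\sum_{\ell=0}^{L-1}t^\ell Z_\ell=(1-t^2)f-t^LZ_L+t^{L+1}(D-I)Z_{L-1}.$$
Substituting into (6) yields
$$H_ty=-\gamma f+r,\qquad r=t^{L+2}(D-I)M_L-t^{L+1}M_{L+1}. \tag{7}$$

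Now evaluate at the root, whose degree we denote by $D_o$. Given the labeled tree up to generation $\ell-1$, the variable $Z_\ell(o)$ is a sum of independent compound Poisson variables. Its conditional mean is $\nu Z_{\ell-1}(o)$. Because $|f|\le1$, its conditional variance is at most $d$ times the size of generation $\ell-1$. Thus the $M_\ell(o)$ are martingale differences, and
$$\mathbb EM_\ell(o)^2\le d^\ell,\qquad\mathbb E[(D_o-1)^2M_L(o)^2]\le d^{L-1}\,\mathbb E[D_o(D_o-1)^2].$$
It follows that
$$\mathbb Er(o)^2=O\big((t^2d)^L\big),\qquad\mathbb Ey(o)^2\le\frac1{1-t^2d},\qquad\mathbb E[y(o)f_o]=\mathbb Ef_o^2\ge\frac2q .$$
By (7) and the Cauchy–Schwarz inequality, we can fix $L$ so large that
$$\mathbb E\big|(H_ty)(o)+\gamma f_o\big|<\zeta,\qquad\mathbb E\big[y(o)(H_ty)(o)\big]<-\gamma/q . \tag{8}$$

Let $x$ be $y$ clipped to $[-\Lambda,\Lambda]$. For every $\Lambda$, the integrands in (8), with $x$ in place of $y$, are bounded by a fixed polynomial in the size of the ball of radius $L+1$ around $o$. This size has finite moments of all orders. By dominated convergence, (8) holds for $x$ once $\Lambda$ is large. In case (ii), exchanging labels 1 and 2 shows that $\mathbb Ex(o)=0$.

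Finally, define $x$ on $G$ by (6) and the same clipping, using graph distances. The functions $x_v$, $|(H_tx)_v+\gamma f_v|$ and $x_v(H_tx)_v$ are local and are $O(1+\deg v)$. Applying (F3) to them proves the lemma. ∎

*Proof of Theorem 3.2.* Fix $\theta=(d,\mu)$ with $\mu^2>d$, and $\theta'=(d,\mu')\in\Omega$ with $\mu\mu'\le0$. Since $|\mu|<d$, we have $d>1$. Choose a rational $t$ with $t\mu>1$ and $t^2d<1$, so that $|t|<1$. Let $K=\lceil2qd\rceil$ in (3).

Every feasible $X$ has $|X_{uv}|\le1$, and
$$-\langle H_t,X\rangle=\sum_{uv\in E(G)}g_{uv}(X)-(1-t^2)\operatorname{tr}X,$$
where
$$g_{uv}(X)=2tX_{uv}-t^2(X_{uu}+X_{vv})\in[-4,2].$$
As $X=0$ is feasible, $0\le V\le2|E(G)|$.

*Step 1: the value under $\theta$.* Take $x$ from case (ii) of Lemma A.5, with $\zeta=1$. The matrix $X=xx^\top/\Lambda^2$ is feasible. With high probability, its value is at least $\gamma n/(q\Lambda^2)-o(n)$. Since $V\ge0$, there is $c>0$ with $\mathbb E_\theta V\ge cn$ for large $n$.

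*Step 2: the value under $\theta'$.* We show that $V/n\to0$ in probability. As $|E(G)|/n$ is bounded in $L^2$, this implies $\mathbb E_{\theta'}V=o(n)$.

Suppose first that $t<0$, so $\mu'\ge0$. By (F2), with high probability $B$ has no eigenvalue in $(-\infty,1/t]$. By (F1), $H_s$ is then nonsingular for all $s\in[t,0]$. Since $H_0=I$, the matrix $H_t$ is positive definite, and $V=0$.

Suppose now that $t>0$, so $\mu'\le0$. By (F2), with high probability $B$ has at most one eigenvalue in $[1/t,\infty)$. By (F1), $\det H_s$ then has at most one zero in $(0,t]$, counted with multiplicity.

On this event, $H_t$ has at most one negative eigenvalue. Indeed, otherwise each of the two smallest eigenvalues of $H_s$ would vanish somewhere in $(0,t]$. If they vanish at different points, the determinant has two zeros. If they vanish at the same point, the kernel there has dimension at least two, so the zero is multiple.

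Since $td>t\mu>1$, case (i) of Lemma A.5 applies under $P_{\theta'}$, with $\gamma=(1-t^2)(td-1)<d$. Let $x$ be the vector it provides. Every $z$ with $z^\top H_tx=0$ satisfies $z^\top H_tz\ge0$, because otherwise $H_t$ would be negative definite on the span of $x$ and $z$. Decomposing an arbitrary vector into a multiple of $x$ and such a $z$ gives
$$-H_t\preceq\frac{(H_tx)(H_tx)^\top}{|x^\top H_tx|}.$$
Write $H_tx=-\gamma\mathbf 1+e$ with $\|e\|_1\le\zeta n$. For every feasible $X$,
$$-\langle H_t,X\rangle\le\frac q{\gamma n}\Big(2\gamma^2\langle J,X\rangle+2e^\top Xe\Big)\le\frac Kn\langle J,X\rangle+\frac{2q\zeta^2}\gamma\,n .$$
Thus $V\le2q\zeta^2n/\gamma$ with high probability. Since $\zeta$ is arbitrary, Step 2 is complete.

*Step 3: a Lipschitz version.* With $X$ ranging over the feasible set of (3), define
$$T(G)=\frac1\Delta\max_X\Big\{F_\Delta\big(G,4+g(X)\big)-(1-t^2)\operatorname{tr}X-\frac Kn\langle J,X\rangle\Big\}.$$
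For each $X$, the weights $4+g_{uv}(X)$ lie in $[0,6]$ and do not depend on $G$. By Lemma A.2, $T$ is a maximum of Lipschitz statistics, hence Lipschitz, and
$$\big|\Delta\,T(G)-4|E(G)|-V(G)\big|\le\frac{36}\Delta\sum_v\deg(v)^2 .$$
The expected number of edges is the same under $\theta$ and $\theta'$. Therefore
$$\Delta\,(\mathbb E_\theta T-\mathbb E_{\theta'}T)\ge cn-o(n)-\frac{72(d^2+d)}\Delta\,n .$$
A large integer $\Delta$ makes $T$ separate $\theta$ from $\theta'$.

Maximizing jointly over $X$ and the variables $z_e$ of the capped sum is a semidefinite program with rational data. Its feasible set has polynomial diameter. It contains a ball of inverse polynomial radius around the point $X=I/2$, $z_e=1/(2n)$. The ellipsoid method therefore computes $T$ to any fixed accuracy in polynomial time.

This proves efficient detectability. Every compact subset of the open set $\{\theta\in\Omega:\mu^2>d\}$ is covered by finitely many closed rational rectangles inside that set. Applying Theorem 3.1 to their union finishes the proof. ∎

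### A.3 Proof of Theorem 4.1

Fix $\theta=(d,\mu)$ with $\kappa(\theta)>0$, which forces $\mu\ne0$. Let $\theta'=(d,\mu')\in\Omega$ with $\mu\mu'\le0$, and put $p=d/n$. The likelihood ratio of $P_\theta$ to $P_{(d,0)}$ is
$$\mathcal L(G)=\mathbb E_\sigma\exp\Big(\sum_{uv\in E(G)}w_{uv}(\sigma)+\phi(\sigma)\Big),$$
where
$$w_{uv}=\log\frac{p_{uv}(1-p)}{p(1-p_{uv})},\qquad\phi=\sum_{u<v}\log\frac{1-p_{uv}}{1-p}.$$
Since $a,b>0$, we have $|w_{uv}|\le W$ for a constant $W$. By assumption, $\mathbb E_\theta\log\mathcal L\ge\kappa(\theta)n/2$ for large $n$.

To bound the expectation under $\theta'$, let $R$ and $R'$ come from two independent labelings. Conditional independence of the edges gives
$$\mathbb E_{\theta'}\mathcal L=\mathbb E\prod_{u<v}\Big(1+\frac{\mu\mu'R_{uv}R'_{uv}}{d(n-d)}\Big)\le\mathbb E\exp\Big(\frac{\mu\mu'}{d(n-d)}\sum_{u<v}R_{uv}R'_{uv}\Big).$$
The matrix $R$, with diagonal entries $q-1$, is the Gram matrix of the vectors $\sqrt q\,(e_{\sigma_v}-\mathbf 1/q)$. The same holds for $R'$. Hence $\langle R,R'\rangle\ge0$, and
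$$\sum_{u<v}R_{uv}R'_{uv}\ge-\frac{n(q-1)^2}2 .$$
As $\mu\mu'\le0$, the exponent is bounded above by a constant. By Jensen's inequality, so is $\mathbb E_{\theta'}\log\mathcal L$.

Now set
$$T(G)=\frac1\Delta\log\mathbb E_\sigma\exp\Big(F_\Delta\big(G,W+w(\sigma)\big)+\phi(\sigma)\Big).$$
By Lemma A.2, $T$ is Lipschitz and
$$\big|\Delta\,T(G)-W|E(G)|-\log\mathcal L(G)\big|\le\frac{4W^2}\Delta\sum_v\deg(v)^2 .$$
As in Step 3 of Appendix A.2, $T$ separates $\theta$ from $\theta'$ when $\Delta$ is a large constant. Thus $\theta$ is detectable, and Theorem 3.1 gives the second claim. ∎

## B Proofs for Lower Bounds

We use two-point arguments based on couplings, as was done for Erdős–Rényi graphs in [11, 12].

**Lemma B.1.** *Suppose $\theta$ and $\theta'$ differ by $u$ in some coordinate, and $P_\theta,P_{\theta'}$ have a coupling with $\mathbb P[\operatorname{dist}(G,G')>\eta n]\le1/2$. Then every estimator has error at least $u/2$ in that coordinate, with probability at least $1/4$, on some $\eta$-contaminated sample from $P_\theta$ or $P_{\theta'}$.*

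*Proof.* Under $\theta'$, the adversary does nothing. Under $\theta$, it draws $G'$ given $G$ from the coupling, and replaces $G$ by $G'$ whenever its budget allows. The two observed laws are within $1/2$ in total variation. The two success events are disjoint, so the failure probabilities sum to at least $1/2$. ∎

### B.1 Proof of Theorem 3.3

Fix an interior point $\theta$ of $\Theta$. Let $\theta'$ be obtained by adding $u\in(0,u_0]$ to the chosen coordinate, where $u_0$ is small enough that all such points lie in $\Theta$.

Suppose an estimator has error below $u/2$ with probability greater than $1-\delta$, at both points and against all adversaries. Let $\mathcal E$ be the event that its output is at distance less than $u/2$ from $\theta$ in that coordinate. On clean graphs, $\mathbb P_\theta[\mathcal E]>1-\delta$ and $\mathbb P_{\theta'}[\mathcal E]<\delta$. By Lemma A.1 and Markov's inequality, there is a coupling with
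$$\mathbb P[\operatorname{dist}(G,G')>2qnu]\le1/2. \tag{9}$$

*Contamination.* Lemma B.1 and (9) give a contradiction if $u\le\eta/(2q)$.

*Sampling.* Revealing the labels can only increase the divergence. Hence
$$\operatorname{KL}(P_\theta\|P_{\theta'})\le\mathbb E\sum_{v<w}\frac{(p_{vw}-p'_{vw})^2}{p'_{vw}(1-p'_{vw})}\le Cnu^2 .$$
The Bretagnolle–Huber inequality gives
$$2\delta>\mathbb P_\theta[\mathcal E^c]+\mathbb P_{\theta'}[\mathcal E]\ge\tfrac12e^{-Cnu^2}.$$
This is a contradiction if $Cnu^2\le\log(1/(4\delta))$.

*Privacy.* If the estimator is $\varepsilon$-node-private, iterating the privacy guarantee and using (9) gives
$$\delta>\mathbb P_{\theta'}[\mathcal E]\ge e^{-2q\varepsilon nu}\big(\mathbb P_\theta[\mathcal E]-\tfrac12\big)\ge\tfrac14e^{-2q\varepsilon nu}.$$
This is a contradiction if $2q\varepsilon nu\le\log(1/(4\delta))$.

For $\delta\le1/8$, we have $\log(1/(4\delta))\ge\frac14\log(2/\delta)$. Take $u$ to be the largest of the applicable thresholds, truncated at $u_0$. The largest threshold is at least a third of their sum, which proves the theorem. ∎

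### B.2 Proof of Theorem 4.2

We use Marton's inequality [25, Chapter 8]. If $Q$ is a product measure on $n$ finite spaces, then any law $P$ has a coupling with $Q$ whose expected Hamming distance is at most $\sqrt{n\operatorname{KL}(P\|Q)/2}$.

The law $P_{(d,0)}$ is a product over the $n$ blocks $(A_{uv})_{u<v}$, indexed by $v$. The node distance is at most the number of differing blocks. Hence $P_{(d,\mu)}$ and $P_{(d,0)}$ have a coupling with expected node distance at most $\sqrt{nk_n/2}$, where $k_n=\operatorname{KL}(P_{(d,\mu)}\|P_{(d,0)})$.

Apply the same resampling $N_\rho$, with $\theta_\circ=(d,0)$, to both graphs. By (2), this couples $P_{(d,\rho\mu)}$ with $P_{(d,0)}$ within the same expected distance. Gluing the two couplings along $P_{(d,0)}$ gives a coupling of $P_{(d,\mu)}$ and $P_{(d,\rho\mu)}$ with
$$\mathbb E\operatorname{dist}(G,G')\le\sqrt{2nk_n}.$$
Since $\kappa(d,\mu)=0$, the right-hand side is at most $\eta n/2$ for infinitely many $n$. Markov's inequality and Lemma B.1, with $u=(1-\rho)|\mu|$, complete the proof. ∎
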